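# Newsvendor games on networks: optimal demand dependence and perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Outlets that pool their inventory can lower its cost by coordinating their demands. We suppose that coordination is possible only along the links of a network, so that pairwise unlinked outlets remain mutually independent, and we optimize over all such joint distributions with the given marginals. Let the demands be normal, or symmetric stable with a common index in $(1,2]$, and let the network be a perfect graph. We show that total demand then has a smallest distribution in convex order. The minimum is produced by independent arrangements on cliques and obeys a min–max formula. Its cost has an explicit allocation that no coalition can improve upon, even by re-optimizing its own dependence. For normal demands we prove a converse: on every imperfect network there are standard deviations for which all jointly normal distributions are suboptimal. For normal demands on an arbitrary network, we also determine the optimal cost in the limit of high service levels.

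**Keywords** Inventory centralization · Joint mixability · Perfect graphs · Convex order · Cooperative game theory

**Mathematics Subject Classification** 90B05 · 91A12 · 05C17 · 60E15 · 90C22

## 1 Introduction

The cost of a pooled inventory depends on how the demands of the participating outlets move together. A firm can influence this by staggering promotions or ordering dates. To coordinate two outlets, however, it needs an instrument that reaches both, such as a common sales force or an overlapping market. The pairs that can be coordinated form a network, and this network is seldom complete.

Eppen (1979) showed that, for jointly normal demands, the pooled newsvendor cost is proportional to the standard deviation of total demand. Hartman and Dror (2003) proposed minimizing this quantity over all correlation matrices. Building on Shapiro (1982), Burer and Dror (2012) gave an optimal matrix of rank at most two and a fair allocation of its cost. They closed by asking which other demand distributions permit such an analysis, and what happens when correlations cannot be changed freely. Restrictions on the correlations also raise a third question. Normal demands need not be *jointly* normal, so does a semidefinite program (SDP) still find the best arrangement?

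Without a network, the problem belongs to the theory of joint mixability (Wang et al. 2013; Wang and Wang 2016). Koike et al. (2024) add negative dependence constraints. Puccetti et al. (2017) bound the risk of a sum made of independent subgroups, and Gladkov et al. (2022) study general transport problems with overlapping prescribed marginals. We know of no earlier description of the smallest sum under a general pattern of independence constraints.

More is known about the *largest* sum. The largest variance is governed by the orthonormal representations of Lovász (1979), whose associated convex body is a polytope exactly for perfect graphs (Grötschel et al. 1986). Janson (2004) obtains upper tail bounds from fractional colorings. It is also known that the positive semidefinite matrices supported on a graph all split into such matrices supported on cliques if and only if the graph is chordal (Agler et al. 1988; Drton and Yu 2010). These results do not say how much cancellation is possible among all joint distributions.

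Our first goal is to answer that question. For normal demands, we prove that the following properties of a network are equivalent (Theorems 3.2 and 3.3):

1. The network is a perfect graph.
2. For all standard deviations, some jointly normal distribution minimizes the newsvendor cost.
3. For all standard deviations, a sum of independent Burer–Dror solutions on cliques minimizes the variance of total demand.
4. For all standard deviations, such a sum minimizes the expectation of every convex function of total demand.

Perfect graphs include the bipartite, chordal and comparability graphs and their complements. On these networks we give a min–max formula for the optimal cost. The formula and property 4 also hold for symmetric stable demands with a common index in $(1,2]$. For normal demands on any network, we find the limit of the optimal cost as the service level tends to one (Theorem 3.4). It follows that assuming joint normality can inflate the cost by an unbounded factor, already with six outlets.

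Our second goal is to allocate the optimized cost. Newsvendor games with a fixed joint distribution have a nonempty core (Hartman et al. 2000; Müller et al. 2002), and Burer and Dror keep the optimized correlations fixed when a coalition leaves. We allow each coalition to choose its own dependence. On perfect networks this more demanding game still has a nonempty core, and we give a point of it explicitly (Theorem 4.1).

## 2 Elements of the network model

Let $U=\{1,\dots,n\}$ be the outlets and $G$ a graph on $U$. A *clique* is a set of pairwise linked outlets, and an *anticlique* is a set of pairwise unlinked outlets. The empty set is both. We write $N(I)$ for the set of neighbors of an anticlique $I$, $G[S]$ for the subgraph induced by $S$, and $q(S)=\sum_{i\in S}q_i$. The all-ones vector is $e$, and the coordinate vectors are $e_i$.

Fix $\alpha\in(1,2]$ and put $\beta=\alpha/(\alpha-1)$. Let $Z$ have characteristic function $\exp(-|\theta|^\alpha/2)$. It has mean zero and is standard normal when $\alpha=2$. Independent copies satisfy $\sum_i\theta_iZ_i\sim\|\theta\|_\alpha Z$, where $\sim$ denotes equality in distribution (Samorodnitsky and Taqqu 1994).

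Outlet $i$ has demand $\mu_i+X_i$, where $X_i\sim\sigma_iZ$ and $\sigma_i>0$. A *design* is a random vector $X$ with these marginals such that $(X_j)_{j\in J}$ are mutually independent for every anticlique $J$. Its *total* is $T=\sum_iX_i$. Given holding and penalty costs $h,p>0$, common to all coalitions, put

$$C(T)=\min_k\,\mathbb E\big[h(k-T)^++p(T-k)^+\big].$$

The *cost* of the design is $C(T)/C(Z)$. The means $\mu_i$ play no role, and a total $T\sim\gamma Z$ with $\gamma\ge0$ has cost $\gamma$.

We write $Y\le_{\rm cx}T$ if $\mathbb Ef(Y)\le\mathbb Ef(T)$ for all convex $f$. For variables of equal finite mean, it suffices to check the functions $f(t)=(t-k)^+$ (Shaked and Shanthikumar 2007, Sect. 3.A). This order implies $C(Y)\le C(T)$.

### 2.1 Optimizing the centralized cost

Let $c(U)$ be the infimum of the cost over all designs. We compare it with the optima over two smaller classes.

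A *module* is a nonzero vector $s\in\mathbb R^n_+$ whose support is a clique. Its *residual* is

$$\delta(s)=\big(2\max_is_i-s(U)\big)^+.$$

By Theorems 3.1 and 3.2 of Burer and Dror (2012), there are unit vectors $u_i\in\mathbb R^2$ with $\|\sum_is_iu_i\|_2=\delta(s)$. Let $\xi$ be the planar stable vector with characteristic function $\exp(-\|\theta\|_2^\alpha/2)$. The variables $s_i\langle u_i,\xi\rangle$ are distributed as $s_iZ$, and their sum is distributed as $\delta(s)Z$.

A *local design* is a sum of independent random vectors of this kind, built from modules $s^1,\dots,s^m$ with

$$\sum_{l=1}^m(s_i^l)^\alpha=\sigma_i^\alpha\qquad\forall i\in U.\tag{1}$$

It is a design because a clique meets an anticlique in at most one outlet. Its total is distributed as $\gamma Z$, where $\gamma^\alpha=\sum_l\delta(s^l)^\alpha$. Let $c_{\rm loc}(U)$ be the infimum of these costs.

When $\alpha=2$, let $c_{\rm nor}(U)$ be the least cost of a jointly normal design. Then $c(U)\le c_{\rm nor}(U)\le c_{\rm loc}(U)$, and $c_{\rm nor}(U)^2$ is the value of the SDP

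$$\min\big\{e^T\Sigma e:\ \Sigma_{ii}=\sigma_i^2,\ \ \Sigma_{ij}=0\text{ for unlinked }i\ne j,\ \ \Sigma\succeq0\big\}.\tag{2}$$

Its dual is

$$\max\Big\{\sum_i(1-M_{ii})\sigma_i^2:\ M_{ij}=1\text{ for linked }i,j,\ \ M\succeq0\Big\}.\tag{3}$$

The feasible set of (2) is compact and contains a positive definite matrix. Hence both optima are attained and equal, and optimal solutions satisfy $M\Sigma=0$.

### 2.2 Allocating the centralized cost

For $S\subseteq U$, define $c(S)$, $c_{\rm loc}(S)$ and $c_{\rm nor}(S)$ in the same way on $G[S]$, with value zero for $S=\emptyset$. An allocation $a\in\mathbb R^n$ is in the *core* of a cost game $(U;f)$ if

$$a(U)=f(U),\qquad a(S)\le f(S)\quad\forall S\subseteq U.$$

In the game $(U;c)$, different coalitions use different joint distributions. The core theorems for a fixed distribution therefore do not apply.

### 2.3 Comments on the assumptions

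Stable laws are the symmetric laws whose shape survives the pooling of independent outlets of arbitrary sizes. They have been used to model heavy-tailed demand by Bimpikis and Markakis (2016).

One could ask more of a design, namely that any two disjoint sets of outlets with no link between them be independent. Local designs and jointly normal designs have this property. Thus our results for perfect networks also hold under the stronger requirement. The designs constructed for Theorems 3.3 and 3.4 that are not jointly normal are shown to satisfy only the anticlique requirement.

## 3 Adjusting the dependence

A graph is *perfect* if the chromatic number equals the clique number in each of its induced subgraphs. Define

$$Q=\{q\in\mathbb R^n_+:\ q(J)\le1\text{ for every anticlique }J\}.$$

We use two published results.

- If $G$ is perfect, then $Q$ is the convex hull of the incidence vectors of the cliques of $G$ (Lovász 1972; Chvátal 1975).
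- If $G$ is not perfect, then it has an induced subgraph that is an odd cycle of length at least five, or the complement of one (Chudnovsky et al. 2006).

We first find the best local design on an arbitrary network, and then bound the cost of every design from below. The two bounds meet when $G$ is perfect.

### 3.1 Calculating the best local design

Call $(I,x)$ a *weighted anticlique* if $I$ is an anticlique and $x\in(0,\infty)^{N(I)}$. For $i\in I$, put

$$\omega_i=\omega_i(x)=\max\{x(K):K\subseteq N(\{i\})\text{ is a clique}\},$$

and define

$$\Phi(I,x)=\sum_{i\in I}\frac{\sigma_i^\alpha}{(1+\omega_i)^{\alpha-1}}-\sum_{j\in N(I)}\frac{\sigma_j^\alpha}{x_j^{\alpha-1}}.$$

The empty anticlique gives $\Phi=0$. A module $s$ is *tight* for $(I,x)$ if one of the following holds:

(i) its support misses $I\cup N(I)$, and $\delta(s)=0$;

(ii) $s=\lambda\big((1+\omega_i)e_i+\sum_{j\in K}x_je_j\big)$, where $\lambda>0$, $i\in I$, and $K\subseteq N(\{i\})$ is a clique with $x(K)=\omega_i$.

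In case (ii) we have $\delta(s)=\lambda$, and we say that $i$ *leads* the module.

**Theorem 3.1** *Let $G$ be any graph and $\alpha\in(1,2]$.*

(a) *$c_{\rm loc}(U)^\alpha=\max\Phi(I,x)$, and the maximizer $(I^*,x^*)$ is unique.*

(b) *A local design has cost $c_{\rm loc}(U)$ if and only if all its modules are tight for $(I^*,x^*)$. There is such a design with at most $n$ modules.*

(c) *With $\omega_i^*=\omega_i(x^*)$ and $t_i=\sigma_i/(1+\omega_i^*)$,*

$$c_{\rm loc}(U)^\alpha=\sum_{i\in I^*}t_i^\alpha,\qquad\sum_{j\in N(I^*)}\frac{\sigma_j^\alpha}{(x_j^*)^{\alpha-1}}=\sum_{i\in I^*}\omega_i^*t_i^\alpha.\tag{4}$$

*Moreover, every optimal local design satisfies $T=\sum_{i\in I^*}X_i/(1+\omega_i^*)$.*

*Proof* Let $y(I,x)$ have entries $(1+\omega_i)^{1-\alpha}$ on $I$, entries $-x_j^{1-\alpha}$ on $N(I)$, and zeros elsewhere. We claim that $y=y(I,x)$ satisfies

$$\sum_iy_is_i^\alpha\le\delta(s)^\alpha\qquad\text{for every module }s,\tag{5}$$

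with equality exactly for the tight modules. This is immediate when the support of $s$ misses $I$. Otherwise the support is $\{i\}\cup K$, where $i\in I$ and $K\subseteq N(\{i\})$ is a clique. Write $\delta=\delta(s)$. Since $s_i\le\delta+s(K)$, Jensen's inequality with weights $1$ and $x_j$ gives

$$\frac{s_i^\alpha}{(1+\omega_i)^{\alpha-1}}\le\frac{(\delta+s(K))^\alpha}{(1+x(K))^{\alpha-1}}\le\delta^\alpha+\sum_{j\in K}\frac{s_j^\alpha}{x_j^{\alpha-1}}.$$

Equality holds throughout exactly when $s_i=\delta+s(K)$, $x(K)=\omega_i$ and $s_j=\delta x_j$ on $K$. This proves the claim. Summing (5) over the modules of a local design gives $\Phi(I,x)\le c_{\rm loc}(U)^\alpha$.

For the reverse inequality, take powers of vectors entrywise and consider the convex cone generated by the points $(s^\alpha,\delta(s)^\alpha)$. It is closed, since the generators with $\sum_is_i^\alpha=1$ form a compact set in a hyperplane missing the origin. For $w\ge0$, let $V(w)$ be the least $v$ such that $(w,v)$ is in the cone. Then $V$ is finite, convex and positively homogeneous, and $V(\sigma^\alpha)=c_{\rm loc}(U)^\alpha$ is attained by a local design. A subgradient $y$ of $V$ at the interior point $\sigma^\alpha$ satisfies (5) and $y^T\sigma^\alpha=V(\sigma^\alpha)$.

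Put $I=\{i:y_i>0\}$. If $i\in I$ is linked to $j$, then (5) for $s=e_i+e_j$ gives $y_j<0$. So $I$ is an anticlique, and we may set $x_j=(-y_j)^{-1/(\alpha-1)}$ on $N(I)$. Applying (5) to a module of type (ii) with $\lambda=1$ gives $y_i(1+\omega_i)^\alpha-\omega_i\le1$. Hence $y\le y(I,x)$, and so $c_{\rm loc}(U)^\alpha\le\Phi(I,x)$. This proves the formula in (a).

For any maximizer, the equality case of (5) shows that a local design is optimal exactly when its modules are tight. Positive multiples of tight modules are tight, so Carathéodory's theorem applied to (1) reduces their number to at most $n$.

Now fix an optimal local design. Every outlet occurs in some module. Thus, for any maximizer, $I$ is the set of indices of the largest entries of the modules with positive residual. Likewise $x_j=s_j/\delta(s)$ for any module containing $j\in N(I)$. This proves uniqueness.

By (1), the values $\delta(s)^\alpha$ of the modules led by $i$ sum to $t_i^\alpha$. Each such module has $\sum_{j\in N(I^*)}s_j^\alpha(x_j^*)^{1-\alpha}=\omega_i^*\delta(s)^\alpha$. These two facts give (4). Finally, in a module led by $i$, equality in the triangle inequality forces $u_j=-u_i$ for $j\in K$. Its total is therefore its contribution to $X_i$ divided by $1+\omega_i^*$. Modules of type (i) have total zero. □

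### 3.2 A lower bound for all designs

For a nonempty anticlique $I$ and a probability vector $\pi$ on $I$, let

$$F_I(\pi)=\max\Big\{\sum_{j\notin I}\sigma_jq_j^{1/\beta}:\ q\in Q,\ \ q_i=\pi_i\ \ \forall i\in I\Big\},$$

and define

$$\ell(U)=\max_{I,\pi}\Big(\sum_{i\in I}\sigma_i\pi_i^{1/\beta}-F_I(\pi)\Big)^+.\tag{6}$$

This maximum is attained. Indeed, $F_I$ is concave and nonnegative, so $F_I(\pi')\ge\theta F_I(\pi)$ whenever $\pi'\ge\theta\pi$ with $0<\theta<1$. Hence $F_I$ is lower semicontinuous. Define $\ell(S)$ in the same way on $G[S]$, with $\ell(\emptyset)=0$.

**Proposition 3.1** *For every graph and every $\alpha\in(1,2]$, every design satisfies $\ell(U)Z\le_{\rm cx}T$. In particular, $\ell(U)\le c(U)$.*

*Proof* Write $\ell=\ell(U)$. The case $\ell=0$ is Jensen's inequality. Otherwise let $(I,\pi)$ attain (6), and put

$$W=\sum_{i\in I}\pi_i^{1/\alpha}X_i/\sigma_i\sim Z.$$

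Fix $k\in\mathbb R$, and let $A=\{W>k\}$ and $b=\mathbb E[W1_A]>0$. Any $Y\sim\lambda Z$ with $\lambda\ge0$ satisfies

$$\mathbb E[Y1_A]\le\lambda k\,\mathbb P(A)+\mathbb E(Y-\lambda k)^+=\lambda b.$$

Put $z_i=\mathbb E[X_i1_A]/(b\sigma_i)$. For an anticlique $J$, the choice $Y=\sum_{j\in J}\theta_jX_j/\sigma_j$ gives $\sum_{j\in J}\theta_jz_j\le\|\theta\|_\alpha$ for all $\theta$. Therefore $(|z_i|^\beta)_{i\in U}\in Q$.

The definition of $b$ gives $\sum_{i\in I}\pi_i^{1/\alpha}z_i=1$. This is the equality case of Hölder's inequality, so $z_i=\pi_i^{1/\beta}$ on $I$. It follows that $\sum_{j\notin I}\sigma_j|z_j|\le F_I(\pi)$, and hence $\mathbb E[T1_A]=b\,\sigma^Tz\ge b\ell$. Thus

$$\mathbb E(T-\ell k)^+\ge\mathbb E[(T-\ell k)1_A]\ge\ell\,\mathbb E[(W-k)1_A]=\mathbb E(\ell Z-\ell k)^+.$$

Since $k$ is arbitrary and both means are zero, the result follows. □

The next lemma bounds $\ell$ from below for all coalitions at once.

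**Lemma 3.1** *Let $\pi$ be a probability vector on a nonempty anticlique $I$. Let $r\in\mathbb R^{I\cup N(I)}$ be positive on $N(I)$, and suppose that*

$$\sum_{j\in N(I)}r_jq_j\le\sum_{i\in I}r_iq_i\qquad\text{for all }q\in Q\text{ with }q(I)=1.\tag{7}$$

*Define $a_i=\sigma_i\pi_i^{1/\beta}-r_i\pi_i/\beta$ on $I$, $a_j=-\sigma_j^\alpha r_j^{1-\alpha}/\alpha$ on $N(I)$, and $a=0$ elsewhere. Then $a(S)\le\ell(S)$ for all $S\subseteq U$.*

*Proof* We may assume $a(S)>0$. Then $J=S\cap I$ has $P=\pi(J)\in(0,1]$. Let $q$ attain $F_J(\pi|_J/P)$ in the graph $G[S]$, and extend it by zero to $U$. Then $q\in Q$ and $q(I)=1$. If $j\notin I\cup N(I)$, then $I\cup\{j\}$ is an anticlique, so $q_j=0$. Therefore

$$P^{1/\beta}\ell(S)\ge\sum_{i\in J}\sigma_i\pi_i^{1/\beta}-\sum_{j\in S\cap N(I)}\sigma_j(Pq_j)^{1/\beta}.$$

By Young's inequality, $\sigma_j(Pq_j)^{1/\beta}\le\sigma_j^\alpha r_j^{1-\alpha}/\alpha+Pr_jq_j/\beta$. By (7), $P\sum_{j\in N(I)}r_jq_j\le\sum_{i\in J}r_i\pi_i$. Hence $\ell(S)\ge P^{1/\beta}\ell(S)\ge a(S)$. □

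### 3.3 The case of perfect networks

**Theorem 3.2** *Let $G$ be perfect and $\alpha\in(1,2]$. For all $\sigma>0$ and $h,p>0$,*

$$c(U)^\alpha=\ell(U)^\alpha=c_{\rm loc}(U)^\alpha=\max_{(I,x)}\Phi(I,x).$$

*The total $T^*$ of an optimal local design satisfies $T^*\le_{\rm cx}T$ for every design.*

*Proof* Put $\gamma=c_{\rm loc}(U)$. We know that $\ell(U)\le c(U)\le\gamma$ and $T^*\sim\gamma Z$. By Proposition 3.1, it suffices to prove $\ell(U)\ge\gamma$ when $\gamma>0$. We apply Lemma 3.1 with $I=I^*$ and

$$\pi_i=(t_i/\gamma)^\alpha,\quad r_i=\gamma\omega_i^*\quad(i\in I^*),\qquad r_j=\gamma x_j^*\quad(j\in N(I^*)).$$

By (4), $\pi$ is a probability vector.

To verify (7), write $q\in Q$ as a convex combination of incidence vectors of cliques. If $q(I^*)=1$, then each clique of positive weight contains exactly one $i\in I^*$. Its other members form a clique $K\subseteq N(\{i\})$, and $x^*(K)\le\omega_i^*$. So (7) holds for each of these cliques, and hence for $q$.

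The vector supplied by the lemma is

$$a_i^*=\frac1{\alpha\gamma^{\alpha-1}}\times\begin{cases}(\alpha+\omega_i^*)\,t_i^\alpha&\text{if }i\in I^*,\\-\sigma_i^\alpha(x_i^*)^{1-\alpha}&\text{if }i\in N(I^*),\\0&\text{otherwise.}\end{cases}\tag{8}$$

By (4), $a^*(U)=\gamma$. Therefore $\gamma\le\ell(U)$. □

**Corollary 3.1** *Let $G$ be perfect and $\alpha\in(1,2]$. A design with constant total exists if and only if every weighted anticlique satisfies*

$$\sum_{i\in I}\frac{\sigma_i^\alpha}{\omega_i(x)^{\alpha-1}}\le\sum_{j\in N(I)}\frac{\sigma_j^\alpha}{x_j^{\alpha-1}},\tag{9}$$

*where $1/0=\infty$.*

*Proof* Such a design exists exactly when $\Phi\le0$ everywhere, and (9) implies this. Conversely, (9) follows from $\lambda^{\alpha-1}\Phi(I,\lambda x)\le0$ by letting $\lambda\to\infty$. □

On a complete graph, the choice $x_j=\sigma_j$ in (9) gives Shapiro's condition $\sigma_i\le\sum_{j\ne i}\sigma_j$. On a bipartite graph without isolated outlets, the choice $x=e$ gives the weighted Hall condition $\sum_I\sigma_i^\alpha\le\sum_{N(I)}\sigma_j^\alpha$.

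### 3.4 The case of imperfect networks

For normal demands, Theorem 3.2 cannot be extended to any other network.

**Theorem 3.3** *Let $\alpha=2$ and let $G$ be imperfect. For all $h,p>0$ there is $\sigma>0$ such that*

$$c(U)<c_{\rm nor}(U)<c_{\rm loc}(U).$$

Together, Theorems 3.2 and 3.3 prove the equivalence stated in the introduction. On every network, moreover, the lower bound (6) becomes exact at high service levels.

**Theorem 3.4** *Let $\alpha=2$, and fix any graph $G$ and any $\sigma>0$. Then $c(U)\to\ell(U)$ as $p/h\to\infty$.*

Both theorems are proved in the Appendix.

### 3.5 Examples

Both examples have normal demands. First take five outlets with links $\{1,4\}$, $\{2,5\}$, $\{3,4\}$, $\{3,5\}$, $\{4,5\}$ and $\sigma=(6,6,12,5,5)$. This network is perfect. With independent standard normal $Z_1,Z_2,Z_3$, the local design

$$X=(6Z_1,\ 6Z_2,\ 12Z_3,\ -3Z_1-4Z_3,\ -3Z_2-4Z_3)$$

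has total $3Z_1+3Z_2+4Z_3$, of variance $34$. For $I=\{1,2,3\}$ and $x_4=x_5=1$, we get $\Phi=18+18+48-25-25=34$. The design is therefore optimal for every convex cost. Its cost is $\sqrt{34}\approx5.83$, against $\sqrt{266}\approx16.31$ for independent demands and $0$ on the complete graph.

Next take a five-cycle of outlets with $\sigma_i=1$, and a hub with standard deviation $5/\sqrt2$ linked to all five. This network is imperfect. The five triangles, used equally, give a local design of cost $5/\sqrt2-\sqrt{10}$. Maximizing $\Phi$ over constant $x$, with $I$ consisting of the hub, shows that this is $c_{\rm loc}(U)$.

For jointly normal designs, the hub should oppose the total of the cycle, whose variance should be as large as possible. By symmetry we may take a common correlation on the five links of the cycle. Its largest feasible value is $(\sqrt5-1)/2$, which gives variance $5\sqrt5$.

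In (6), the hub has $F_I=5/\sqrt2$, attained at $q_j=1/2$ on the cycle. For an anticlique in the cycle we may take $q=1$ at the hub, so the difference in (6) is negative. We obtain the following values.

| Class of designs | Optimal cost |
|---|---|
| Local | $5/\sqrt2-\sqrt{10}\approx0.3733$ |
| Jointly normal | $5/\sqrt2-5^{3/4}\approx0.1918$ |
| All, in the limit $p/h\to\infty$ | $0$ |

Thus the ratio $c(U)/c_{\rm nor}(U)$ tends to zero.

### 3.6 Some comments for managers

Theorem 3.1 sorts the outlets into three uniquely determined groups. The leaders $I^*$ are pairwise unlinked, and all remaining variability comes from them. Their neighbors devote all their variability to offsetting the leaders. The other outlets cancel exactly among themselves.

This also locates the low rank observed by Burer and Dror. A tight module with positive residual has rank one, and rank two is needed only in the third group. On a perfect network, at most $n$ such modules are enough, and the same plan is optimal at every service level.

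## 4 Fair allocations under optimized dependence

Put $\gamma=c_{\rm loc}(U)$. Define $a^*$ by (8) if $\gamma>0$, and let $a^*=0$ otherwise. Building core allocations from dual solutions goes back to Owen (1975); see Chen and Zhang (2009) for inventory games. Here the dual solution prices the $\alpha$th power of the cost, so a further argument is needed.

**Theorem 4.1** *For every graph and every $\alpha\in(1,2]$, the allocation $a^*$ is in the core of $(U;c_{\rm loc})$. If $G$ is perfect, then $a^*$ is in the core of $(U;c)$ for all $h,p>0$.*

*Proof* The first statement is clear if $\gamma=0$, so let $\gamma>0$. By (4), $a^*(U)=\gamma$. Take $S$ with $a^*(S)>0$, and let $\lambda>0$. Sum (5) for $(I^*,x^*/\lambda)$ over the modules of an optimal local design of $G[S]$. This gives

$$c_{\rm loc}(S)^\alpha\ge\lambda^{\alpha-1}\Big[\sum_{i\in S\cap I^*}\sigma_i^\alpha(\lambda+\omega_i^*)^{1-\alpha}-\sum_{j\in S\cap N(I^*)}\sigma_j^\alpha(x_j^*)^{1-\alpha}\Big].$$

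Each term of the first sum is convex in $\lambda$. It therefore lies above its tangent at $\lambda=1$, which is $t_i^\alpha\big(\alpha+\omega_i^*-(\alpha-1)\lambda\big)$. Since $\sum_{S\cap I^*}t_i^\alpha\le\gamma^\alpha$, we obtain

$$c_{\rm loc}(S)^\alpha\ge\lambda^{\alpha-1}\big[\alpha\gamma^{\alpha-1}a^*(S)-(\alpha-1)\lambda\gamma^\alpha\big].$$

For $\lambda=a^*(S)/\gamma$, the right-hand side equals $a^*(S)^\alpha$. This proves the first statement. If $G$ is perfect, then so is every $G[S]$, and Theorem 3.2 gives $c(S)=c_{\rm loc}(S)$ for all $S$. □

Under $a^*$, leader $i$ pays the share $t_i^\alpha/\gamma^{\alpha-1}$ of the cost, plus a fee that goes to the offsetting outlets. In the first example,

$$a^*=(13.5,\ 13.5,\ 32,\ -12.5,\ -12.5)/\sqrt{34}.$$

Negative entries cannot be avoided in general. For three identical outlets on a path, both linked pairs have cost zero while $c(U)>0$. The middle outlet must therefore be paid at least $c(U)$.

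For normal demands on a perfect network, a single SDP yields the allocation. Let $M$ solve (3), and put $y_i=1-M_{ii}$. Pairing $M$ with the covariance matrix of a module gives (5), and $y^T\sigma^2=\gamma^2$ by Theorem 3.2. The proof of Theorem 3.1 then forces $y=y(I^*,x^*)$. For $\gamma>0$, formula (8) becomes

$$a_i^*=\frac{\sigma_i^2\big(y_i+(y_i^+)^2\big)}{2\gamma}.$$

On an arbitrary network, we can find charges that no coalition objects to and that recover the amount $\ell(U)$.

**Theorem 4.2** *For every graph and every $\alpha\in(1,2]$, there is a vector $a$, independent of $h$ and $p$, with $a(U)=\ell(U)$ and $a(S)\le c(S)$ for all $S$. If $\alpha=2$, the deficit $c(U)-a(U)$ tends to zero as $p/h\to\infty$.*

*Proof* If $\ell(U)=0$, take $a=0$. Otherwise let $(I,\pi)$ attain (6). Deleting outlets with $\pi_i=0$ from $I$ does not change $F_I(\pi)$, so assume $\pi>0$. Let $q$ attain $F_I(\pi)$. All feasible points of this maximization vanish outside $I\cup N(I)$.

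We have $q_j>0$ for $j\in N(I)$. Indeed, if $j$ is linked to $i\in I$, then $\pi+\pi_ie_j$ is feasible, being a convex combination of incidence vectors of cliques. If $q_j$ were zero, a step of size $\theta$ toward this point would gain a multiple of $\theta^{1/\beta}$ and lose only $O(\theta)$.

Put $r_j=\sigma_jq_j^{-1/\alpha}$ on $N(I)$. By first-order optimality, $q$ maximizes $\sum_{N(I)}r_jq_j'$ over the $q'\in Q$ that equal $\pi$ on $I$. Linear programming duality gives multipliers $r_i$, $i\in I$, such that $q$ maximizes $\sum_{N(I)}r_jq_j'-\sum_Ir_iq_i'$ over $\{q'\in Q:q'(I)=1\}$. Adding a common constant to the multipliers makes this maximum zero. Then (7) holds, and

$$\sum_{i\in I}r_i\pi_i=\sum_{j\in N(I)}r_jq_j=\sum_{j\in N(I)}\sigma_j^\alpha r_j^{1-\alpha}=F_I(\pi).$$

The vector $a$ of Lemma 3.1 thus has $a(U)=\ell(U)$ and $a(S)\le\ell(S)\le c(S)$. The last statement follows from Theorem 3.4. □

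## 5 Summary

We have studied inventory pooling when dependence can be created only along a network. For normal or symmetric stable demands of common index in $(1,2]$ on a perfect network, a local design minimizes total demand in convex order. Its cost is given by a min–max formula (Theorems 3.1 and 3.2) and has an explicit core allocation when all coalitions re-optimize (Theorem 4.1). For normal demands, perfect networks are exactly those on which joint normality can always be assumed without loss (Theorem 3.3), and formula (6) gives the limiting optimal cost on every network (Theorem 3.4).

Several questions remain open for imperfect networks. We do not know the exact value of $c(U)$ at a fixed service level, or whether the core of $(U;c)$ can be empty. We also do not know whether perfection is necessary for the optimality of local designs when $\alpha<2$.

## Appendix: Proofs of Theorems 3.3 and 3.4

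Throughout the Appendix, $\alpha=2$.

### A.1 Proof of Theorem 3.3

Call a jointly normal design *anchored* if $T$ is a linear combination of $(X_j)_{j\in J}$ for some anticlique $J$. By Theorem 3.1(c), optimal local designs are anchored.

**Lemma A.1** *If a jointly normal design is not anchored, then for any $h,p>0$ some design has strictly smaller cost.*

*Proof* Write $X_i=\langle v_i,\xi\rangle$, where $\xi$ has the standard normal density $\varphi$ on $\mathbb R^n$, and put $\tau=\sum_iv_i$. Let $J_1,\dots,J_m$ be the maximal anticliques. Since the design is not anchored, $m\ge2$, and for each $l$ there is a vector $d_l$ with

$$\langle\tau,d_l\rangle=1,\qquad\langle v_j,d_l\rangle=0\quad\forall j\in J_l.$$

For a smooth, compactly supported $\psi$, put $g=\partial_{d_1}\cdots\partial_{d_m}\psi$. For small $|\varepsilon|$, the function $\varphi+\varepsilon g$ is a probability density. Give $\xi$ this density. The integral of $g$ along each line parallel to $d_l$ is zero, and $(X_j)_{j\in J_l}$ is constant on such lines. Its law is therefore unchanged, so $X$ is still a design.

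Let $f$ be the density of the image of $\psi(\xi)\,d\xi$ under $\xi\mapsto\langle\tau,\xi\rangle$. Every smooth, compactly supported $f$ arises in this way. Integration by parts shows that the density of $T$ changes by $\varepsilon f^{(m)}$. At the previously optimal stock level $k$, the expected holding and penalty cost thus changes by $\varepsilon(h+p)f^{(m-2)}(k)$. We can choose $f$ and $\varepsilon$ to make this negative. □

The next two lemmas treat the minimal imperfect graphs. Indices are taken modulo $n$.

**Lemma A.2** *If $G$ is an odd cycle with $n\ge5$, then for some $\sigma>0$ no optimal solution of (2) is anchored.*

*Proof* We first find $\sigma$ with $0<c_{\rm nor}(U)<c_{\rm loc}(U)$. The quadratic form

$$\sum_{i=1}^{n-1}(f_{i+1}-f_i)^2-\frac{(f_n-f_1)^2}{n-1}$$

is nonnegative by the Cauchy–Schwarz inequality. It vanishes at $e$, and its matrix is supported on $G$ and the diagonal. Hence $c_{\rm nor}(U)=0$ when $\sigma_1^2=\sigma_n^2=(n-2)/(n-1)$ and all other variances equal $2$.

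Let $I$ be the set of even outlets. Their variances sum to $n-1$, while those of $N(I)$ sum to $n-1-2/(n-1)$. So $\Phi(I,x)>0$ for a large constant vector $x$. Now increase $\sigma_2$. The value $\Phi(I,x)$ increases, while $c_{\rm nor}(U)$ varies continuously from zero to infinity. At some point, therefore, $0<c_{\rm nor}(U)<c_{\rm loc}(U)$.

For this $\sigma$, let $\Sigma$ and $M$ solve (2) and (3). Every entry $\Sigma_{i,i+1}$ is nonzero. Otherwise $\Sigma$ is tridiagonal after a cyclic relabeling, and Cholesky factorization writes it as a sum of matrices $ff^T$, with each $f$ supported on a clique. The vectors $|f|$ are modules satisfying (1), and $\delta(|f|)\le|e^Tf|$. This would give $c_{\rm loc}(U)\le c_{\rm nor}(U)$.

We claim that a vector $f\in\ker\Sigma$ with two zero entries is zero. If the zeros are consecutive, the equations $\Sigma f=0$ propagate them around the cycle. Otherwise write $f=f'+f''$, with supports in the two open arcs between the zeros. There is no link between these arcs, so $0=f'^T\Sigma f'+f''^T\Sigma f''$. Both parts thus lie in $\ker\Sigma$. Each has two consecutive zeros, which proves the claim.

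Suppose that the design is anchored at $J$. We may take $J$ maximal, so $|J|\ge2$. Then some $f\in\ker\Sigma$ equals $1$ outside $J$. For $i\in J$, the $i$th column of $M$ lies in $\ker\Sigma$ and agrees with $f$ at $i-1$ and $i+1$. By the claim, it equals $f$.

So $M$ has two equal columns, and by symmetry two equal rows, say $i$ and $i'$. Every vector in the range of $M$ lies in $\ker\Sigma$ and has equal entries at $i$ and $i'$. By the claim it is determined by this entry, so $M$ has rank at most one. Thus $M_{jj}M_{j+1,j+1}=1$ for all $j$. As $n$ is odd, all $M_{jj}$ equal $1$. Then (3) gives $c_{\rm nor}(U)=0$, a contradiction. □

**Lemma A.3** *If $G$ is the complement of an odd cycle with $n\ge5$, then for some $\sigma>0$ no optimal solution of (2) is anchored.*

*Proof* The maximal anticliques are the pairs $\{j,j+1\}$. A jointly normal design corresponds to unit vectors $u_j\in\mathbb R^n$ with $u_j\perp u_{j+1}$, and its cost is $\|\sum_j\sigma_ju_j\|$. Since $n$ is odd, it is impossible that $u_j$ is parallel to $u_{j+2}$ for every $j$.

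Let $\sigma_1=\sigma_2=D$, and let all other $\sigma_j$ equal $1$. Put $v=(u_1+u_2)/\sqrt2$ and $b_j=\langle v,u_j\rangle$. From $b_j^2+b_{j+1}^2\le1$ we get $\sum_j|b_j|\le n/\sqrt2$. Equality would force $b_j^2=1/2$ and $v=b_ju_j+b_{j+1}u_{j+1}$ for all $j$, making every $u_j$ parallel to $u_{j+2}$. By compactness, there is $\eta>0$, independent of $D$, such that

$$c_{\rm nor}(U)\ge\sqrt2\,D-(n-2)/\sqrt2+\eta.\tag{10}$$

Now add any one missing link. The unlinked pairs then form a path, along which we assign two orthonormal vectors alternately.

- If the new link is $\{1,2\}$, then outlets 1 and 2 receive the same vector. Reversing one of them gives cost at most $n-2$.
- Otherwise, reverse all vectors except $u_1$ and $u_2$. The cost is $\|(D-n_1,D-n_2)\|$ for some $n_1,n_2\ge0$ with $n_1+n_2=n-2$. This equals $\sqrt2\,D-(n-2)/\sqrt2+O(1/D)$.

By (10), for large $D$ every added link strictly lowers the value of (2). Hence an optimal $M$ for $G$ has $M_{j,j+1}\ne1$ for all $j$, since otherwise it would remain feasible in (3) after that link is added.

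For any optimal jointly normal design, $M\Sigma=0$ gives

$$T=(1-M_{j,j-1})X_{j-1}+(1-M_{jj})X_j+(1-M_{j,j+1})X_{j+1}\qquad\forall j.$$

Suppose that $T$ lies in the plane spanned by $X_i$ and $X_{i+1}$. The equation for $j=i+1$ puts $X_{i+2}$ in this plane. Being orthogonal to $X_{i+1}$, it is parallel to $X_i$. So $T$ lies in the span of $X_{i+1}$ and $X_{i+2}$, and the argument repeats. Every $X_j$ is then parallel to $X_{j+2}$, which is impossible. □

*Proof of Theorem 3.3* Choose $S$ such that $G[S]$ is an odd cycle of length at least five, or its complement. Choose $\sigma$ on $S$ by Lemma A.2 or A.3. Lemma A.1 gives $c(S)<c_{\rm nor}(S)$. Also $c_{\rm nor}(S)<c_{\rm loc}(S)$, because optimal local designs are anchored.

Put $\sigma_i=\varepsilon$ outside $S$. Extending designs of $G[S]$ by independent demands gives

$$c(U)\le c(S)+O(\varepsilon),\qquad c_{\rm nor}(U)\le c_{\rm nor}(S)+n\varepsilon.$$

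Restricting designs to $S$ gives $c_{\rm nor}(U)\ge c_{\rm nor}(S)-n\varepsilon$. It also gives $c_{\rm loc}(U)\ge c_{\rm loc}(S)-n\varepsilon$, because the total over $S$ of a module $s$ has standard deviation at least $\delta(s|_S)$. Both strict inequalities therefore persist for small $\varepsilon$. □

### A.2 Proof of Theorem 3.4

Write $\ell=\ell(U)$. By Proposition 3.1, only an upper bound is needed. We let the other outlets respond to each large deviation on an anticlique as prescribed by (6). We then correct the probabilities to restore independence exactly. The correction is in the spirit of the inclusion–exclusion construction of Shearer (1985).

Put $\varepsilon=h/(h+p)$ and $L=\sqrt{2\ln(1/\varepsilon)}$. For a total of mean zero,

$$C(T)/h=\min_k\big\{k+\varepsilon^{-1}\mathbb E(T-k)^+\big\}.\tag{11}$$

The usual normal tail estimates give $C(Z)/h=(1+o(1))L$ as $\varepsilon\to0$.

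Fix an integer $m\ge1$. Define the *level* of a real number $z$ to be

$$\operatorname{sign}(z)\min\{\lfloor m|z|/L\rfloor,\ m+1\}.$$

A standard normal variable has level $k$, for $1\le|k|\le m+1$, with probability $\rho_k=\varepsilon^{k^2/m^2+o(1)}$. A *pattern* is a vector $v\in\{-m-1,\dots,m+1\}^n$ whose support is an anticlique. Put

$$\rho(v)=\prod_{i:\,v_i\ne0}\rho_{v_i}=\varepsilon^{\|v\|^2/m^2+o(1)},$$

where the norm is Euclidean. Write $u\sqsubseteq w$ if $w$ agrees with $u$ on the support of $u$.

We assign to each pattern $v$ a vector of levels $\hat v$, not depending on $\varepsilon$. If $v=0$ or $\|v\|>m$, let $\hat v=v$. Otherwise let $I$ be the support of $v$, put $\pi_i=v_i^2/\|v\|^2$, and let $q$ attain $F_I(\pi)$. Define

$$\hat v_i=v_i\quad(i\in I),\qquad\hat v_j=-\big(\lceil\|v\|\sqrt{q_j}\,\rceil-1\big)^+\quad(j\notin I).$$

By (6), whenever $\|v\|\le m$ we have

$$\max_i|\hat v_i|\le m,\qquad\sigma^T\hat v\le m\ell+\sigma(U).\tag{12}$$

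**Lemma A.4** *If $u\ne v$ are patterns and $u\sqsubseteq\hat v$, then $\|u\|<\|v\|$.*

*Proof* Let $J$ be the support of $u$. If $J$ lies in the support of $v$, then $u$ is a proper restriction of $v$, and the claim is clear. Otherwise $0<\|v\|\le m$, and $|u_j|\le\|v\|\sqrt{q_j}$ on $J$. This inequality is strict outside the support of $v$. Since $J$ is an anticlique, $\|u\|^2<\|v\|^2q(J)\le\|v\|^2$. □

*Proof of Theorem 3.4* Consider the linear system

$$\sum_{v:\ u\sqsubseteq\hat v}\lambda_v=\rho(u)\qquad\text{for all patterns }u.\tag{13}$$

By Lemma A.4, it is triangular with unit diagonal when the patterns are ordered by norm. Also $\rho(v)=o(\rho(u))$ whenever $\|v\|>\|u\|$. Downward induction on the norm gives $\lambda_u=(1+o(1))\rho(u)$. So $\lambda>0$ for small $\varepsilon$, and the equation for $u=0$ shows that $\lambda$ is a probability vector.

Draw a pattern $v$ according to $\lambda$. Given $v$, draw the variables $X_i/\sigma_i$ independently from the standard normal law conditioned on level $\hat v_i$.

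Let $J$ be an anticlique. By (13), each assignment of nonzero levels to a subset of $J$ has the same probability as for independent standard normal variables. By inclusion–exclusion, these probabilities determine the joint law of the levels on $J$. Hence $(X_j/\sigma_j)_{j\in J}$ are independent and standard normal, and $X$ is a design.

Put $k=L\big(\ell+2\sigma(U)/m\big)$. If $\|v\|\le m$, then $X_i/\sigma_i\le(\hat v_i+1)L/m$ for all $i$, so $T\le k$ by (12). The event $B=\{\|v\|>m\}$ has probability at most $\varepsilon^{1+1/m^2+o(1)}$. For a sufficiently large fixed $r$, the inequalities of Hölder and Minkowski give

$$\mathbb E(T-k)^+\le\mathbb E\big[|T|1_B\big]\le\sigma(U)\,(\mathbb E|Z|^r)^{1/r}\,\mathbb P(B)^{1-1/r}=o(\varepsilon).$$

By (11), $\limsup_{\varepsilon\to0}c(U)\le\ell+2\sigma(U)/m$. Since $m$ is arbitrary, the theorem follows. □
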